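# Witness Sets and a Short Proof of the Metric Entropy Characterization of Outcome Indistinguishability

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Peale, and Reingold (ALT 2022) characterized the sample complexity of distribution-specific realizable outcome indistinguishability in two ways: by the metric entropy of the predictor class $\mathcal P$ and by that of the distinguisher class $\mathcal D$. Their proof extracts a metric entropy duality theorem from bounds on learning, and then feeds that theorem back into the same bounds.

We give a shorter proof that avoids this round trip. A covering of either class yields a small set of distinguishers that can stand in for all of $\mathcal D$. One application of Hoeffding's inequality to this set gives both upper bounds, without duality. A deterministic greedy procedure on the same kind of set gives the duality theorem, without learning. The proof is self-contained and has explicit constants. It also lowers the factor $\varepsilon^{-4}$ in the upper bound in terms of $\mathcal P$ to the optimal $\varepsilon^{-2}$.

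## 1 Introduction

A hospital may have far too few records to estimate each patient's risk, yet enough to predict the rate of illness in every group of patients that it cares about. *Outcome indistinguishability* (OI), due to Dwork, Kim, Reingold, Rothblum, and Yona (2021), formalizes goals of the second kind. The learner sees outcomes generated by an unknown predictor $p^*$. It must find a predictor whose simulated outcomes fool every distinguisher in a class $\mathcal D$, up to an advantage of $\varepsilon$.

This paper concerns the number of examples needed when the learner knows the distribution of individuals and a class $\mathcal P$ containing $p^*$.

### 1.1 The Sample Complexity Characterization

Let $S$ be the number of examples needed to succeed with probability $1-\delta$. Each of $\mathcal P$ and $\mathcal D$ defines a seminorm in which the other can be covered. This gives covering numbers $N_{\mathcal D}(\mathcal P,\cdot)$ and $N_{\mathcal P}(\mathcal D,\cdot)$, defined in Section 2. The main theorem of Hu, Peale, and Reingold (2022, Theorem 13) says that for all $\varepsilon>0$ and $\delta\in(0,1)$,

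$$
\log N_{\mathcal D}(\mathcal P,2\varepsilon)+\log(1-\delta)\ \le\ S\ \le\ O\big(\varepsilon^{-4}\log N_{\mathcal D}(\mathcal P,\varepsilon/32)+\varepsilon^{-2}\log(2/\delta)\big) \tag{1}
$$

and

$$
\Omega\big(\varepsilon^{2}\log N_{\mathcal P}(\mathcal D,16\varepsilon)\big)-1+\log(1-\delta)\ \le\ S\ \le\ O\big(\varepsilon^{-2}\log N_{\mathcal P}(\mathcal D,\varepsilon/4)+\varepsilon^{-2}\log(2/\delta)\big). \tag{2}
$$

Theirs is the only earlier proof we know of. It has three stages.

1. A packing argument gives the lower bound in (1). A learner that approximately minimizes a loss over a covering of $\mathcal D$ gives the upper bound in (2).
2. Two arbitrary bounded function classes are rescaled and shifted to form a learning problem. Comparing the two bounds on that problem gives a duality inequality between the metric entropies (their Theorem 11).
3. Duality is applied to each bound from the first stage to obtain the other two bounds.

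In particular, the upper bound in (1) uses the lower bound once and the learner twice, once with predictors and distinguishers exchanged. Each use of the learner costs a factor of $\varepsilon^{-2}$.

### 1.2 Witness Sets and Metric Entropy Duality

Call a finite set $W\subseteq\mathcal D$ a *witness set* if, whenever $\mathcal D$ distinguishes two predictors in $\mathcal P$ with advantage above $\varepsilon$, some member of $W$ does so with advantage above $\varepsilon/2$. The triangle inequality turns a covering of either class into a witness set.

To locate $p\in\mathcal P$ within $\varepsilon$, it is then enough to know the numbers $\mathbb E[p(x)w(x)]$, for $w\in W$, within $\varepsilon/4$. We use this observation twice.

- *Estimating* these numbers by sample averages takes $O(\varepsilon^{-2}\log(2|W|/\delta))$ examples. This proves both upper bounds.
- *Encoding* these numbers greedily takes $O(\varepsilon^{-2})$ signed elements of $W$. Counting the encodings proves duality.

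### 1.3 Our Contributions

We prove (1), (2), and the duality theorem at full strength (Theorems 6 and 7). The lower bound in (1), the two upper bounds, and duality are proved independently of one another. The only outside result they use is Hoeffding's inequality. Duality is needed just once, for the lower bound in (2).

The direct route also gives stronger statements. The factor $\varepsilon^{-4}$ in (1) becomes $\varepsilon^{-2}$, which cannot be improved (Remark 8). The duality theorem needs bounds only on the $L_2$ norms of the functions, rather than on their values.

We do not revisit the distribution-free and agnostic results of Hu et al.

### 1.4 Related Work

The techniques we use are classical, and our contribution is the route through them.

Lemma 4 is the packing bound of Benedek and Itai (1991), as extended by Hu et al. We only replace their fixing of the sample and the learner's coins by a single sum. Covering the distinguishers, as in Lemma 3(a), is the idea of Hu et al., and Algorithm 1 is a pared-down form of their learner. Choosing one test for each pair of candidates, as in Lemma 3(b), is the idea behind the minimum distance estimator of Yatracos (1985); see also Devroye and Lugosi (2001).

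The greedy procedure in Theorem 6 is the familiar one from the perceptron, weak regularity (Frieze and Kannan, 1999; Trevisan, Tulsiani, and Vadhan, 2009), and multicalibration (Hébert-Johnson et al., 2018). Hu et al. use it too, in their distribution-free learner. The closest precedent for our use is Zhang (2002), who bounds covering numbers of linear classes through mistake bounds. Up to constants, the resulting entropy bound for a finite set of tests also follows from the dual Sudakov inequality of Pajor and Tomczak-Jaegermann (1986), which we do not need.

Pietsch conjectured that, for symmetric convex bodies, entropy duality holds with only constant losses. Artstein, Milman, and Szarek (2004) proved this when one body is an ellipsoid, and a recent preprint (OpenAI, 2026) gives counterexamples in general. Hu and Peale (2023) characterize the distribution-free version of our problem using a mutual fat-shattering dimension.

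### 1.5 Paper Organization

Section 2 fixes notation and constructs witness sets. Section 3 bounds the sample complexity from both sides. Section 4 proves duality and assembles the characterization.

## 2 Preliminaries

Fix a non-empty set $X$ and a distribution $\mu$ over it. Like Hu et al., we take all the functions and events under consideration to be measurable, which is automatic for discrete $\mu$. We write $\log$ for the binary logarithm and $\ln$ for the natural one.

### 2.1 Inner Products and Coverings

For bounded functions $f,g:X\to\mathbb R$ and a uniformly bounded class $\mathcal G$, let

$$
\langle f,g\rangle=\mathbb E_{x\sim\mu}[f(x)g(x)],\qquad \|f\|_2=\langle f,f\rangle^{1/2},\qquad \|f\|_{\mathcal G}=\sup_{g\in\mathcal G}|\langle f,g\rangle|,
$$

with $\|f\|_\emptyset=0$. An *$\varepsilon$-covering* of a class $\mathcal F$ w.r.t. $\|\cdot\|_{\mathcal G}$ is a subset $C\subseteq\mathcal F$ such that each $f\in\mathcal F$ satisfies $\|f-c\|_{\mathcal G}\le\varepsilon$ for some $c\in C$.

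The *covering number* $N_{\mathcal G}(\mathcal F,\varepsilon)$ is the least size of such a subset, or $\infty$ if no finite one exists. It is non-increasing in $\varepsilon$. Its logarithm is the *metric entropy*.

### 2.2 Outcome Indistinguishability

A *predictor* is a function $p:X\to[0,1]$. An example $(x,o)\sim\mu_p$ consists of an individual $x\sim\mu$ and an outcome $o\in\{0,1\}$ with $\Pr[o=1\mid x]=p(x)$.

Suppose a distinguisher accepts $(x,o)$ with probability $\alpha_o(x)$, and put $d=\alpha_1-\alpha_0$. Under $\mu_p$ it accepts with probability $\mathbb E[\alpha_0(x)]+\langle p,d\rangle$. Its advantage in telling $\mu_p$ from $\mu_{p^*}$ is therefore $|\langle p-p^*,d\rangle|$. Following Hu et al., we identify the distinguisher with the function $d:X\to[-1,1]$. The maximum advantage over a class $\mathcal D$ is then $\|p-p^*\|_{\mathcal D}$.

From now on, $\mathcal P\subseteq[0,1]^X$ and $\mathcal D\subseteq[-1,1]^X$ are arbitrary non-empty classes, $\varepsilon>0$, and $\delta\in(0,1)$.

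**Definition 1 (Sample complexity).** Let $S=S(\mathcal P,\mathcal D,\varepsilon,\delta,\mu)$ be the least $n\ge0$ for which some learner has the following guarantee. For every $p^*\in\mathcal P$, given $n$ independent examples from $\mu_{p^*}$, it outputs a predictor $\hat p$ such that

$$
\Pr\big[\|\hat p-p^*\|_{\mathcal D}\le\varepsilon\big]\ge1-\delta.
$$

If there is no such $n$, let $S=\infty$. The learner may be randomized and inefficient, may depend on all five parameters, and may output a predictor outside $\mathcal P$.

### 2.3 Witness Sets

Let $\mathcal F$ and $\mathcal G$ be non-empty uniformly bounded function classes.

**Definition 2 (Witness set).** A finite set $W\subseteq\mathcal G$ is an *$\varepsilon$-witness set* for $(\mathcal F,\mathcal G)$ if for all $f,f'\in\mathcal F$,

$$
\|f-f'\|_W\le\varepsilon/2\quad\Longrightarrow\quad\|f-f'\|_{\mathcal G}\le\varepsilon.
$$

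**Lemma 3.** *If either of the following numbers is finite, then $(\mathcal F,\mathcal G)$ has an $\varepsilon$-witness set of at most that size:*

$$
\text{(a)}\ \ N_{\mathcal F}(\mathcal G,\varepsilon/4),\qquad\qquad\text{(b)}\ \ N_{\mathcal G}(\mathcal F,\varepsilon/8)^2.
$$

*Proof.* (a) Let $W$ be a smallest $\varepsilon/4$-covering of $\mathcal G$ w.r.t. $\|\cdot\|_{\mathcal F}$. Suppose $\|f-f'\|_W\le\varepsilon/2$. Given $g\in\mathcal G$, take $w\in W$ with $\|g-w\|_{\mathcal F}\le\varepsilon/4$. Then

$$
|\langle f-f',g\rangle|\le|\langle f-f',w\rangle|+2\|g-w\|_{\mathcal F}\le\varepsilon.
$$

(b) Let $C$ be a smallest $\varepsilon/8$-covering of $\mathcal F$ w.r.t. $\|\cdot\|_{\mathcal G}$. For each pair $c,c'\in C$ with $\|c-c'\|_{\mathcal G}>3\varepsilon/4$, put into $W$ one $g\in\mathcal G$ with $|\langle c-c',g\rangle|>3\varepsilon/4$.

Given $f,f'\in\mathcal F$, take $c,c'\in C$ within $\varepsilon/8$ of them. Then $f-f'$ and $c-c'$ are within $\varepsilon/4$ in $\|\cdot\|_{\mathcal G}$, and hence also in $\|\cdot\|_W$. Therefore

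$$
\|f-f'\|_{\mathcal G}>\varepsilon\ \Rightarrow\ \|c-c'\|_{\mathcal G}>\tfrac{3\varepsilon}4\ \Rightarrow\ \|c-c'\|_W>\tfrac{3\varepsilon}4\ \Rightarrow\ \|f-f'\|_W>\tfrac{\varepsilon}2.\qquad\blacksquare
$$

## 3 Sample Complexity Bounds for Distribution-Specific Realizable OI

### 3.1 Lower Bound

The distribution of the individuals does not depend on the target, so a learner can tell targets apart only through the $n$ outcome bits.

**Lemma 4.** $S\ge\log N_{\mathcal D}(\mathcal P,2\varepsilon)+\log(1-\delta)$.

*Proof.* Take a learner that satisfies Definition 1 with $n$ examples. Let $C\subseteq\mathcal P$ be any finite set whose members are pairwise more than $2\varepsilon$ apart in $\|\cdot\|_{\mathcal D}$.

For $\mathbf x\in X^n$ and $\mathbf o\in\{0,1\}^n$, let $s_p(\mathbf x,\mathbf o)$ be the probability that the learner's output on these examples lies within $\varepsilon$ of $p$. An output lies within $\varepsilon$ of at most one member of $C$, so $\sum_{p\in C}s_p(\mathbf x,\mathbf o)\le1$. Bounding the probability of $\mathbf o$ given $\mathbf x$ by $1$ under each target, we get

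$$
(1-\delta)|C|\ \le\ \sum_{p\in C}\ \mathbb E_{\mathbf x\sim\mu^n}\sum_{\mathbf o\in\{0,1\}^n}s_p(\mathbf x,\mathbf o)\ \le\ 2^n.
$$

Hence there is such a set $C$ of maximum size. No predictor in $\mathcal P$ can be added to it, so it is a $2\varepsilon$-covering. Thus $N_{\mathcal D}(\mathcal P,2\varepsilon)\le2^n/(1-\delta)$. $\blacksquare$

### 3.2 Upper Bound

One learner gives both upper bounds.

> **Algorithm 1: Witness Matching**
>
> **Parameters:** $\mathcal P$, $\mu$, $\varepsilon$, and an $\varepsilon$-witness set $W$ for $(\mathcal P,\mathcal D)$.
>
> **Input:** examples $(x_1,o_1),\dots,(x_n,o_n)$.
>
> **Output:** any $p\in\mathcal P$ satisfying
> $$\Big|\langle p,w\rangle-\frac1n\sum_{i=1}^n o_iw(x_i)\Big|\le\frac\varepsilon4\quad\text{for all }w\in W, \tag{3}$$
> or an arbitrary member of $\mathcal P$ if there is none.

We use Hoeffding's inequality (1963): the average of $n$ i.i.d. variables in $[-1,1]$ deviates from its mean by more than $t$ with probability at most $2e^{-nt^2/2}$.

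**Lemma 5.** *Let $K=\min\{N_{\mathcal P}(\mathcal D,\varepsilon/4),\ N_{\mathcal D}(\mathcal P,\varepsilon/8)^2\}$. Then $S\le\lceil32\varepsilon^{-2}\ln(2K/\delta)\rceil$.*

*Proof.* Assume $K<\infty$. Run Algorithm 1 on the stated number $n$ of examples, with a witness set of size at most $K$ from Lemma 3.

Each $o_iw(x_i)$ lies in $[-1,1]$ and has mean $\langle p^*,w\rangle$. By Hoeffding's inequality and a union bound, $p^*$ satisfies (3) except with probability at most $2Ke^{-n\varepsilon^2/32}\le\delta$. When it does, the output $\hat p$ also satisfies (3), so $\|\hat p-p^*\|_W\le\varepsilon/2$. Since $W$ is a witness set, $\|\hat p-p^*\|_{\mathcal D}\le\varepsilon$. $\blacksquare$

Hu et al. (2022, Appendix A) show that empirical risk minimization over a covering of $\mathcal P$ can fail. That algorithm evaluates all of $\mathcal D$ on the sample. Here the covering of $\mathcal P$ serves instead to select the few distinguishers that need to be evaluated.

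## 4 Metric Entropy Duality

Only the lower bound in (2) remains. It follows from Lemma 4 and the next theorem, whose proof does not use Section 3.

**Theorem 6.** *Let $\mathcal F,\mathcal G$ be non-empty uniformly bounded function classes. Let $M_1,M_2>0$ satisfy $\|f\|_2\le M_1$ for all $f\in\mathcal F$ and $\|g\|_2\le M_2$ for all $g\in\mathcal G$. Then for every $\varepsilon>0$,*

$$
\log N_{\mathcal G}(\mathcal F,\varepsilon)\le32\,(M_1M_2/\varepsilon)^2\big(1+\log N_{\mathcal F}(\mathcal G,\varepsilon/4)\big).
$$

This implies Theorem 11 of Hu et al., which assumes $|f|\le M_1$ and $|g|\le M_2$ pointwise and has $\varepsilon/8$ on the right.

*Proof.* Dividing $\mathcal F$, $\mathcal G$, and $\varepsilon$ by $M_1$, $M_2$, and $M_1M_2$ changes neither covering number, so assume $M_1=M_2=1$. Put $r=\varepsilon/4$ and $N=N_{\mathcal F}(\mathcal G,r)$, which we may assume is finite. By Lemma 3(a), there is an $\varepsilon$-witness set $W$ with $|W|\le N$.

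We assign a word to each $f\in\mathcal F$. Start with $v=f$. While some $w\in W\cup(-W)$ has $\langle v,w\rangle>r$, append one such $w$ to the word and replace $v$ by $v-rw$. At each step,

$$
\|v-rw\|_2^2=\|v\|_2^2-2r\langle v,w\rangle+r^2\|w\|_2^2\le\|v\|_2^2-r^2.
$$

Since $\|f\|_2\le1$, the procedure stops after at most $1/r^2$ steps, at a remainder $v$ with $\|v\|_W\le r$.

If $f$ and $f'$ receive the same word, then $f-f'$ is the difference of their remainders. Thus $\|f-f'\|_W\le2r=\varepsilon/2$, and so $\|f-f'\|_{\mathcal G}\le\varepsilon$. Choosing one member of $\mathcal F$ for each word that occurs therefore gives an $\varepsilon$-covering.

Padding the words with blanks shows that there are at most $(2N+1)^{1/r^2}$ of them. Hence

$$
\log N_{\mathcal G}(\mathcal F,\varepsilon)\le16\varepsilon^{-2}\log(2N+1)\le32\varepsilon^{-2}(1+\log N).\qquad\blacksquare
$$

Collecting the bounds gives the characterization.

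**Theorem 7.** *For all non-empty $\mathcal P\subseteq[0,1]^X$ and $\mathcal D\subseteq[-1,1]^X$, all distributions $\mu$, all $\varepsilon>0$, and all $\delta\in(0,1)$,*

$$
S\ \ge\ \log N_{\mathcal D}(\mathcal P,2\varepsilon)+\log(1-\delta)\ \ge\ 2\varepsilon^2\log N_{\mathcal P}(\mathcal D,8\varepsilon)-1+\log(1-\delta)
$$

*and*

$$
S\ \le\ \Big\lceil32\varepsilon^{-2}\Big(\min\big\{2\ln N_{\mathcal D}(\mathcal P,\varepsilon/8),\ \ln N_{\mathcal P}(\mathcal D,\varepsilon/4)\big\}+\ln(2/\delta)\Big)\Big\rceil.
$$

*In particular, (1) and (2) hold, and (1) holds with $\varepsilon^{-2}$ in place of $\varepsilon^{-4}$.*

*Proof.* The first inequality is Lemma 4. The second is Theorem 6 with $\mathcal F=\mathcal D$, $\mathcal G=\mathcal P$, $M_1=M_2=1$, and $8\varepsilon$ in place of $\varepsilon$. The third is Lemma 5.

The lower bounds in (1) and (2) follow because covering numbers are non-increasing in the radius. So do the upper bounds when $\varepsilon<1$: then $\varepsilon^{-2}\le\varepsilon^{-4}$, and the ceiling at most doubles its argument. When $\varepsilon\ge1$, every output succeeds and $S=0$. $\blacksquare$

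We close with an example, not needed for the proofs above, showing that the new exponent is the right one.

**Remark 8.** Let $k\ge16$, $\varepsilon\le1/6$, and $\delta\le1/2$. Take $\mu$ uniform on $\{-1,1\}^k$. Let $\mathcal D$ consist of the coordinate functions $d_1,\dots,d_k$, and let $\mathcal P$ consist of the predictors $p_j=1/2+3\varepsilon d_j$. Both covering numbers are at most $k$ at every radius.

Distinct predictors are $3\varepsilon$ apart, so a successful learner identifies a uniformly random target index $J$ with probability at least $1-\delta$. Fano's inequality (Cover and Thomas, 2006) says that the mutual information between $J$ and the sample is then at least $(1-\delta)\ln k-\ln2\ge\frac14\ln k$ nats.

With $n$ examples, this information is at most $n\max_j\mathrm{KL}(\mu_{p_j}\,\|\,\mu_{1/2})\le36\varepsilon^2n$, where we bound the KL divergence by the $\chi^2$ divergence. Hence $S\ge(\ln k)/(144\varepsilon^2)$. For constant $\delta$, this matches both upper bounds in Theorem 7 up to a constant factor.

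## References

S. Artstein, V. Milman, and S. J. Szarek. Duality of metric entropy. *Annals of Mathematics* 159, 2004.

G. M. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science* 86, 1991.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

C. Dwork, M. P. Kim, O. Reingold, G. N. Rothblum, and G. Yona. Outcome indistinguishability. *STOC*, 2021.

A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.

Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.

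L. Hu and C. Peale. Comparative learning: A sample complexity theory for two hypothesis classes. *ITCS*, 2023. arXiv:2211.09101.

L. Hu, C. Peale, and O. Reingold. Metric entropy duality and the sample complexity of outcome indistinguishability. *ALT*, PMLR 167:515–552, 2022. arXiv:2203.04536.

OpenAI. Counterexamples to the duality conjecture for metric entropy. Preprint, github.com/openai/math, September 2026.

A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proceedings of the American Mathematical Society* 97, 1986.

L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.

Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics* 13, 1985.

T. Zhang. Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research* 2:527–550, 2002.
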